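# Vovk's Relative Loss Bound from Jensen's Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vovk's bound for on-line linear regression with square loss is usually proved in two stages. The relative loss of each trial is bounded by a quadratic form in an inverse matrix, and these quadratic forms are then compared with determinants. We replace both stages by one application of Jensen's inequality to a real normal variable. Its mean is the learner's prediction, and its variance need not be calculated. The proof uses no update formula for inverses or determinants, no general regret lemma and no mixability. We also shorten the derivation of Forster's best prediction for the last trial in generalized linear regression.

## 1 Introduction

*On-line regression* is a game of $T$ trials between two players, *Learner* and *Nature*:

FOR $t=1,\dots,T$
  Nature reveals an instance $x_t\in\mathbb R^n$
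  Learner announces a prediction $\hat y_t\in\mathbb R$
  Nature reveals the outcome $y_t\in\mathbb R$
END FOR

Learner competes with the *linear experts* $w\in\mathbb R^n$, which predict $w\cdot x_t$. The losses accumulated in $t$ trials are

$$L_t(\text{Learner}):=\sum_{s=1}^t(y_s-\hat y_s)^2\ ,\qquad L_t(w):=\sum_{s=1}^t(y_s-w\cdot x_s)^2\ .$$

Given $a>0$, we want to bound the *relative loss*

$$L_T(\text{Learner})-\inf_{w\in\mathbb R^n}\Big(a\|w\|^2+L_T(w)\Big)\ . \tag{1}$$

Throughout, vectors are columns, $\|\cdot\|$ is the Euclidean norm, $I$ is the identity matrix and $|A|$ is the determinant of $A$.

Vovk [9] found a strategy for which (1) grows only logarithmically in $T$ on bounded data. His proof needs the mixability of the square loss and a calculation of the predictions of the Aggregating Algorithm. Forster [3] and Azoury and Warmuth [1] gave algebraic proofs based on rank-one updates of inverse matrices (see also [2], Theorem 11.8).

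The simplest earlier proof we know is that of Orabona, Crammer and Cesa-Bianchi [7], with a textbook version in [6]. It establishes a regret lemma for changing regularizers and applies it to the linear part of the loss. The resulting sum is then bounded by a separate determinant estimate, often called the elliptical potential lemma. Qian, Rakhlin and Zhivotovskiy [8] also report short derivations of such bounds from deterministic identities. We have not seen that part of their paper, and it is not included in our comparison.

In Sect. 2 we prove Vovk's bound, which is Theorem 3 of [3], with the same predictions, hypotheses and constant. Two ingredients are borrowed. The Gaussian integral that we track is the one in Vovk's proof, and it is well known that his prediction is that of ridge regression with the unknown outcome set to zero (see [1,7]). Our contribution is to write the integrals before and after a trial as expectations under the normal distribution belonging to this zero outcome. They can then be compared at once.

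We have not found this step in the literature. Related Gaussian calculations are made by Kakade and Ng [5] and by Zhdanov and Vovk [10] for Bayesian and ridge regression. Van der Hoeven, van Erven and Kotłowski [4] analyze many algorithms as means of exponential weights, but refer to Vovk for this one because it requires a more general technique than theirs.

In Sect. 3 we give a short proof of the other principal result of [3], the formula for the best last prediction against generalized linear experts. Sect. 2 does not depend on it.

## 2 Linear Regression with Square Loss

For $t\ge0$ put

$$b_t:=\sum_{s=1}^t y_sx_s\ ,\qquad A_t:=aI+\sum_{s=1}^t x_sx_s^\top\ .$$

The matrix $A_t$ is symmetric and positive definite, and the penalized loss of expert $w$ is

$$f_t(w):=a\|w\|^2+L_t(w)=w^\top A_tw-2\,b_t\cdot w+\sum_{s=1}^ty_s^2\ . \tag{2}$$

We use the two basic formulas for the normal distribution. First, let $q(w)=w^\top Aw-2\,b\cdot w+c$ with $A$ symmetric and positive definite. Since $q(w)=\min q+\|A^{1/2}(w-A^{-1}b)\|^2$, the function $e^{-q/2}$ is a multiple of the normal density with mean $A^{-1}b$ and covariance $A^{-1}$, and

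$$\int_{\mathbb R^n}e^{-q(w)/2}\,dw=(2\pi)^{n/2}\,|A|^{-1/2}\,e^{-\frac12\min q}\ . \tag{3}$$

Second, a real normal variable $z$ with mean $\mu$ and variance $v\ge0$ satisfies

$$\ln\mathrm E\,e^{yz}=y\mu+\tfrac12y^2v\qquad(y\in\mathbb R)\ . \tag{4}$$

**Theorem 1 ([9]; [3], Theorem 3).** *Let $Y\ge0$, and suppose that $|y_t|\le Y$ and $\hat y_t=b_{t-1}^\top A_t^{-1}x_t$ for $1\le t\le T$. Then*

$$L_T(\text{Learner})\le\inf_{w\in\mathbb R^n}\Big(a\|w\|^2+L_T(w)\Big)+Y^2\ln\Big|\frac1aA_T\Big|\ .$$

*Proof.* For $Y=0$ both sides vanish. Otherwise we divide outcomes, predictions and experts by $Y$, and so may assume $Y=1$. Let $Z_t:=\int e^{-f_t(w)/2}\,dw$.

Fix $t\in\{1,\dots,T\}$. If the outcome of trial $t$ were zero, the penalized loss would be

$$g(w):=f_{t-1}(w)+(w\cdot x_t)^2\overset{(2)}{=}w^\top A_tw-2\,b_{t-1}\cdot w+\text{const}\ .$$

Draw $w$ from the probability density $e^{-g/2}/C$, where $C$ is the normalizing constant. Then $w$ is normal with mean $A_t^{-1}b_{t-1}$, so $z:=w\cdot x_t$ is normal with mean $\hat y_t$ and some variance $v\ge0$. We have $f_{t-1}=g-z^2$ and $f_t=g-2y_tz+y_t^2$. Hence, with Jensen's inequality in the first line,

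$$\begin{aligned}
2\ln(Z_{t-1}/C)&=2\ln\mathrm E\,e^{z^2/2}\ \ge\ \mathrm E\,z^2=\hat y_t^2+v\ ,\\
2\ln(Z_t/C)&=2\ln\mathrm E\,e^{y_tz}-y_t^2\overset{(4)}{=}2y_t\hat y_t+y_t^2v-y_t^2\ .
\end{aligned}$$

Subtracting gives

$$2\ln\frac{Z_{t-1}}{Z_t}\ \ge\ (y_t-\hat y_t)^2+(1-y_t^2)\,v\ . \tag{5}$$

The last term is nonnegative. We drop it, sum over $t$, and use $A_0=aI$ and $\min f_0=0$:

$$L_T(\text{Learner})\le2\ln\frac{Z_0}{Z_T}\overset{(3)}{=}\min f_T+\ln\Big|\frac1aA_T\Big|\ .\qquad\square$$

The rest of this section compares this argument with the earlier ones. With $v_t:=x_t^\top A_t^{-1}x_t$, the two stages of the algebraic proofs amount to

$$(y_t-\hat y_t)^2\le\min f_t-\min f_{t-1}+y_t^2v_t\ , \tag{6}$$

$$v_t\le\ln\frac{|A_t|}{|A_{t-1}|}\ . \tag{7}$$

Neither was used above, but both are contained in (5). Indeed, the variance $v$ equals $v_t$, and (5) was derived without any bound on the outcomes. Applied to the outcomes $\lambda y_1,\dots,\lambda y_t$, it reads

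$$\lambda^2(\min f_t-\min f_{t-1})+\ln\frac{|A_t|}{|A_{t-1}|}\ \ge\ \lambda^2(y_t-\hat y_t)^2+(1-\lambda^2y_t^2)\,v_t\ .$$

Setting $\lambda=0$ gives (7). Dividing by $\lambda^2$ and letting $\lambda\to\infty$ gives (6). In particular, the sharper intermediate bound $\sum_ty_t^2v_t$ on (1) is not lost.

A reader who prefers to avoid integrals can instead remove the general framework from the proof in [7], keeping its idea of testing the previous minimum at Learner's own vector $u:=A_t^{-1}b_{t-1}$. By (2), $f_t$ is minimal at $u+y_tA_t^{-1}x_t$, so

$$\min f_{t-1}+(y_t-\hat y_t)^2\le f_{t-1}(u)+(y_t-u\cdot x_t)^2=f_t(u)=\min f_t+y_t^2v_t\ .$$

This is (6). For (7), note that $A_t^{-1}x_tx_t^\top$ has rank at most one and trace $v_t$. Its eigenvalues are therefore $v_t,0,\dots,0$, and

$$|A_{t-1}|/|A_t|=|I-A_t^{-1}x_tx_t^\top|=1-v_t\le e^{-v_t}\ .$$

This pruned version is short as well. It still consists of two separate matrix arguments, which fit together because the same expression $v_t$ comes out of both. In the proof of Theorem 1 each trial is a scalar calculation, and the best expert's loss and the determinant arise together from one integral.

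## 3 Generalized Linear Regression

Now let $\varphi:\mathbb R\to\mathbb R$ be continuous and strictly increasing, and let expert $w$ predict $\varphi(w\cdot x_t)$. Outcomes and predictions lie in the range of $\varphi$. They are compared by the *matching loss*

$$L_\varphi(y,\hat y):=\int_{\varphi^{-1}(y)}^{\varphi^{-1}(\hat y)}(\varphi(\tau)-y)\,d\tau\ ,$$

whose sums over the first $t$ trials we denote by $L_{\varphi,t}(\text{Learner})$ and $L_{\varphi,t}(w)$. In terms of the convex function $P(z):=\int_0^z\varphi(\tau)\,d\tau$,

$$L_\varphi(y,\varphi(z))=P(z)-yz+c(y)\ , \tag{8}$$

where $c(y)$ does not depend on $z$.

Fix the first $T-1$ trials and the instance $x_T$. For each last outcome $y_T=y$, the function $\frac a2\|w\|^2+L_{\varphi,T}(w)$ is continuous and strongly convex, so it has a unique minimizer $w_T(y)$. Let $\mathrm{clip}(p,\alpha,\beta)$ denote the point of $[\alpha,\beta]$ nearest to $p$.

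Forster derives the next theorem from a lemma on the derivative of $w_T(y)$, stated in [3] without proof. We keep his reduction to the two extreme outcomes, but replace the lemma by the standard supporting-line property of a maximum of affine functions. His assumption that $\varphi$ is differentiable then becomes unnecessary.

**Theorem 2 ([3], Theorem 4).** *Suppose that $Y^-<Y^+$ belong to the range of $\varphi$, and put*

$$m:=\frac1{Y^+-Y^-}\int_{Y^-}^{Y^+}w_T(y)\cdot x_T\,dy\ .$$

*Then $\hat y_T=\mathrm{clip}(\varphi(m),Y^-,Y^+)$ minimizes*

$$\sup_{y_T\in[Y^-,Y^+]}\Big(L_{\varphi,T}(\text{Learner})-\inf_{w\in\mathbb R^n}\Big(\frac a2\|w\|^2+L_{\varphi,T}(w)\Big)\Big)\ .$$

*Proof.* Write $y_T=y$ and $\hat y_T=\varphi(z)$. By (8) the terms $c(y)$ cancel, and up to an additive constant the expression under the supremum is $R(y,z):=P(z)-yz+H(y)$, where

$$H(y):=\max_{w\in\mathbb R^n}\Big(y\,w\cdot x_T-P(w\cdot x_T)-\frac a2\|w\|^2-L_{\varphi,T-1}(w)\Big)\ .$$

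As a maximum of affine functions, $H$ is convex, and it has a supporting line of slope $s(y):=w_T(y)\cdot x_T$ at $y$. Thus

$$s(y)(y'-y)\le H(y')-H(y)\le s(y')(y'-y)\qquad(y<y')\ .$$

So $s$ is nondecreasing, and summing over ever finer partitions gives $H(Y^+)-H(Y^-)=\int_{Y^-}^{Y^+}s(y)\,dy$. Consequently

$$R(Y^+,z)-R(Y^-,z)=(Y^+-Y^-)(m-z)\ .$$

Since $R$ is convex in $y$, its supremum is attained at $Y^+$ when $z\le m$ and at $Y^-$ when $z\ge m$. The supremum is therefore continuous in $z$, with derivative $\varphi(z)-Y^+$ for $z<m$ and $\varphi(z)-Y^-$ for $z>m$. This derivative is negative when $\varphi(z)<\mathrm{clip}(\varphi(m),Y^-,Y^+)$ and positive when $\varphi(z)>\mathrm{clip}(\varphi(m),Y^-,Y^+)$. $\square$

For $\varphi=\mathrm{id}_{\mathbb R}$ and $Y^\pm=\pm Y$ we have $w_T(y)=A_T^{-1}(b_{T-1}+yx_T)$ and $m=b_{T-1}^\top A_T^{-1}x_T$. The best last prediction is then Vovk's, clipped to $[-Y,Y]$, which is Theorem 1 of [3].

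## 4 Conclusion

Vovk's prediction is the mean of a normal variable $z$. Up to a common factor, the total weight of the experts is $\mathrm E\,e^{z^2/2}$ before the trial and $\mathrm E\,e^{y_tz-y_t^2/2}$ after it. Jensen's inequality for the first expectation and the exact value of the second yield the full bound.

Normality is used in (3) and (4), so the argument does not carry over directly to other matching losses. We make no claim about the relative loss of the predictions of Theorem 2 over a whole sequence of trials, the question with which [3] ends.

## References

1. Azoury, K. S., Warmuth, M. K.: Relative Loss Bounds for On-line Density Estimation with the Exponential Family of Distributions, Machine Learning 43:211–246, 2001.
2. Cesa-Bianchi, N., Lugosi, G.: Prediction, Learning, and Games, Cambridge University Press, 2006.
3. Forster, J.: On Relative Loss Bounds in Generalized Linear Regression. In Ciobanu, G., Păun, G., editors, FCT'99, LNCS 1684, 269–280, Springer, 1999.
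4. van der Hoeven, D., van Erven, T., Kotłowski, W.: The Many Faces of Exponential Weights in Online Learning, COLT 2018, arXiv:1802.07543.
5. Kakade, S. M., Ng, A. Y.: Online Bounds for Bayesian Algorithms, Advances in Neural Information Processing Systems 17 (NIPS 2004).
6. Orabona, F.: Online Learning: A Modern Introduction Using Convex Optimization, arXiv:1912.13213, Sect. 7.11.
7. Orabona, F., Crammer, K., Cesa-Bianchi, N.: A Generalized Online Mirror Descent with Applications to Classification and Regression, Machine Learning 99:411–435, 2015, arXiv:1304.2994.
8. Qian, J., Rakhlin, A., Zhivotovskiy, N.: Refined Risk Bounds for Unbounded Losses via Transductive Priors, arXiv:2410.21621.
9. Vovk, V.: Competitive On-Line Linear Regression, Advances in Neural Information Processing Systems 10 (NIPS 97). See also Competitive On-line Statistics, International Statistical Review 69:213–248, 2001.
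10. Zhdanov, F., Vovk, V.: Competing with Gaussian Linear Experts, arXiv:0910.4683.
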